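# Estimating Sizes of Graphs via Biased Sampling: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The collision estimator of Katzir, Liberty, Somekh and Cosma approximates the number of nodes in a graph from independent samples, each drawn with probability proportional to its degree. This note gives a short proof of its accuracy guarantee. Consider a graph with $n$ nodes, degrees $d_i\ge1$ and degree sum $D$, and let $m=D/\min(\sqrt{\sum d_i^2},n)$. For $\varepsilon,\delta\in(0,1]$, we show that $1+37m/(\varepsilon^2\delta)$ samples give relative error below $\varepsilon$ with probability at least $1-\delta$. The original theorem has 63 in place of 37. One conditioning argument, which computes only means, replaces the two variance calculations of the original proof.

### Keywords

Graph Size Estimation, Biased Sampling, Collisions, Second Moment Method

## 1. INTRODUCTION

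An outside observer of a social network can usually follow links between users, but cannot list the users or sample them uniformly. Following links at random favors users with many friends. In [KLSC14] the authors show that such degree-biased samples can be used to estimate the size of the network. Their estimate is a ratio $R/C$, where $R$ is computed from the sampled degrees and $C$ counts collisions. Their main result, Corollary 1, bounds the number of independent samples it needs.

Most of the original proof is spent on the variances of $R$ and $C$. Each square is expanded into a fourfold sum, and the terms are sorted by their pattern of indices into six cases for $R$ and three for $C$. The resulting power sums are then compared through a norm inequality.

In this note we show that these calculations are unnecessary. After scaling, both statistics are averages of a nonnegative function of two samples, and the two functions share one property: *revealing $s$ of the arguments raises the mean to at most $m^s$*, where $m$ is the graph parameter in the sample bound. Revealing two of the $r$ samples therefore barely raises the mean of the whole average. For nonnegative terms, this alone bounds the second moment. The estimator and the hypotheses are unchanged, and the only inequalities we import are Markov's inequality and the triangle inequality.

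Section 2 reviews earlier work, Section 3 contains the entire proof, and Section 4 concludes. The Appendix gives an optional sharpening, on which nothing else depends.

## 2. BACKGROUND AND PRIOR WORK

The estimator, the form of the sample bound, and the plan of controlling $R$ and $C$ by second moments are all due to [KLSC14]. In [KMV17] the authors prove a lower bound of the same order for fixed accuracy and confidence. They quote the upper bound without proof and with constant 32, a version that our Appendix also covers. In [BOP17] the authors use intersections of whole random walks instead of independent samples. The related problem of estimating a sum from weighted samples is studied in [BT21, BMP26]. We are not aware of a second published proof of the guarantee for $R/C$.

The statistic $C$ is also familiar from distribution testing [GR00, DGPP16] and entropy estimation [Sko20]. There too, its variance is usually found by expanding the square and bounding $\sum p_i^3$ in terms of $\sum p_i^2$, where $p$ is the sampled distribution.

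The closest ready-made shortcut is Hoeffding's variance formula for U-statistics [Hoe48], which packages the enumeration of index patterns. To use it here, one would symmetrize the summand of $R$ and then bound two variance components for each statistic. Our proof needs neither the formula nor those components.

Bounding a second moment by conditioning on one summand is a standard device. It underlies the quantity $\Delta^*$ in [AS16, Section 4.3] and the moment estimates of [JOR04]. Suprema of a function and of its partial means are likewise standard parameters for U-statistics [GLZ00]. Our contribution is to observe that $R$ and $C$ satisfy the same bounds of this kind, with exactly the parameter of [KLSC14], and that these bounds suffice for the full theorem.

We do not use the variance bounds of [KLSC14], and one of them needs a correction. The enumeration for $\mathbb E[C^2]$ in its Appendix A omits the patterns with $i=j'$ or $j=i'$, which loses a factor of two. For a regular graph on 16 nodes and two samples, $\mathrm{Var}(C)/\mathbb E^2[C]=15$, whereas the bound given there is 12. The proof below confirms that the theorem is nevertheless true as stated.

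## 3. COLLISION COUNTING

Let the nodes be $1,\dots,n$. As in [KLSC14], all degrees satisfy $d_i\ge1$. Write $D=\sum_i d_i$ and $p_i=d_i/D$, and draw $r\ge2$ samples $x_1,\dots,x_r$ independently from $p$. With sums over $j\ne k$ ranging over ordered pairs, define

$$
R=\Big(\sum_j d_{x_j}\Big)\Big(\sum_k \frac1{d_{x_k}}\Big)-r=\sum_{j\ne k}\frac{d_{x_j}}{d_{x_k}},
\qquad
C=\sum_{j\ne k}\mathbf 1[x_j=x_k].
$$

The estimate is $\hat n=R/C$. If $C=0$ we set $\hat n=\infty$, which counts as an error. Put

$$
a=\frac1{\sqrt{\sum p_i^2}},\qquad
m=\max\Big(a,\frac Dn\Big)=\frac{D}{\min(\sqrt{\sum d_i^2},\,n)},\qquad
t=\frac m{r-1}.
$$

We first scale the two statistics. Since $1/D\le p_u\le 1/a$ for every node $u$, the functions

$$
\alpha(u)=a^2p_u,\qquad \beta(u)=\frac1{np_u}
$$

take values in $[0,m]$. Both have mean 1 under $p$. Let

$$
f(u,v)=\alpha(u)\beta(v),\qquad g(u,v)=a^2\,\mathbf 1[u=v],
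$$

and let $F$ and $G$ be the averages of $f(x_j,x_k)$ and $g(x_j,x_k)$ over all $j\ne k$. Then

$$
F=\frac{a^2R}{n\,r(r-1)},\qquad G=\frac{a^2C}{r(r-1)},\qquad\text{so}\qquad \frac{\hat n}{n}=\frac FG .
$$

**THEOREM 1.** *For any degrees $d_i\ge1$ and any $\varepsilon,\delta\in(0,1]$, we have $\Pr(|\hat n-n|\ge\varepsilon n)\le\delta$ whenever*

$$
r\ \ge\ 1+\frac{37}{\varepsilon^2\delta}\cdot\frac{D}{\min(\sqrt{\sum d_i^2},\,n)} .
$$

PROOF. The hypothesis says that $t\le\varepsilon^2\delta/37$. By Lemma 2 below, $F$ and $G$ have mean 1 and variance at most $\sigma^2=4t(1+t)$.

If $|\hat n-n|\ge\varepsilon n$, then $\varepsilon G\le|F-G|$, and this also holds when $C=0$. Adding $\varepsilon(1-G)\le|G-1|$ gives

$$
\varepsilon\ \le\ |F-G|+|G-1|\ \le\ |F-1|+2|G-1| . \tag{1}
$$

The right side has $L^2$ norm at most $3\sigma$. Markov's inequality, applied to its square, bounds the probability of (1) by

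$$
\frac{9\sigma^2}{\varepsilon^2}=\frac{36t(1+t)}{\varepsilon^2}\le\frac{37t}{\varepsilon^2}\le\delta .\qquad\square
$$

Since $37<63$, this contains Corollary 1 of [KLSC14].

### 3.1 Concentration of both statistics

**LEMMA 2.** *Each $H\in\{F,G\}$ satisfies $\mathbb E[H]=1$ and $\mathbb E[H^2]\le(1+2t)^2$.*

PROOF. Let $h\in\{f,g\}$ be the function whose average is $H$. Taking the mean of $h$ over either argument leaves $\alpha$ or $\beta$. Hence $\mathbb E[H]=1$. Moreover, $h$ has mean 1 when no argument is fixed, mean at most $m$ when one is fixed, and value at most $m^2$ when both are fixed.

Now fix two samples $x_j,x_k$ with $j\ne k$. Set $w_j=w_k=m$, and set $w_\ell=1$ for every other index. By independence, the three facts above say that

$$
\mathbb E[h(x_{j'},x_{k'})\mid x_j,x_k]\le w_{j'}w_{k'}\qquad\text{for all } j'\ne k' .
$$

The weights sum to $r-2+2m$, so averaging over $j'\ne k'$ yields

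$$
\mathbb E[H\mid x_j,x_k]\ \le\ \frac{(r-2+2m)^2}{r(r-1)}\ \le\ \Big(\frac{r-1+2m}{r-1}\Big)^2=(1+2t)^2 .
$$

Multiply by $h(x_j,x_k)$, which is nonnegative and has mean 1, and take expectations. This gives $\mathbb E[h(x_j,x_k)H]\le(1+2t)^2$. Averaging over $j\ne k$ turns the left side into $\mathbb E[H^2]$. $\square$

The proof also explains the two parts of $m$. A revealed node of high degree can inflate the mean of a term by a factor of at most $a$. A revealed node of low degree can inflate it by a factor of at most $D/n$.

## 4. CONCLUSIONS

We proved the guarantee of [KLSC14] for independent, degree-proportional samples, with a smaller constant. The graph enters the proof only through the bounds $1/D\le p_u\le\|p\|_2$. These limit how much two revealed samples can raise the mean of either statistic, and that limit gives the required concentration.

## 5. REFERENCES

[AS16] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.

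[BMP26] A. Bhattacharya, S. Mondal, and P. Pradhan. Almost instance optimal sum and moment estimation using weighted sampling. arXiv:2610.08134, 2026.

[BOP17] A. Ben-Hamou, R. I. Oliveira, and Y. Peres. Estimating graph parameters with random walks. arXiv:1709.00869, 2017.

[BT21] L. Beretta and J. Tětek. Better sum estimation via weighted sampling. arXiv:2110.14948, 2021.

[DGPP16] I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price. Collision-based testers are optimal for uniformity and closeness. arXiv:1611.03579, 2016.

[GLZ00] E. Giné, R. Latała, and J. Zinn. Exponential and moment inequalities for U-statistics. arXiv:math/0003228, 2000.

[GR00] O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.

[Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19(3):293–325, 1948.

[JOR04] S. Janson, K. Oleszkiewicz, and A. Ruciński. Upper tails for subgraph counts in random graphs. *Israel J. Math.*, 142:61–92, 2004.

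[KLSC14] L. Katzir, E. Liberty, O. Somekh, and I. A. Cosma. Estimating sizes of social networks via biased sampling. *Internet Mathematics*, 10, 2014. Our references are to the manuscript version whose Corollary 1 has constant 63.

[KMV17] V. Kanade, F. Mallmann-Trenn, and V. Verdugo. How large is your graph? arXiv:1702.03959, 2017.

[Sko20] M. Skorski. Practical estimation of Renyi entropy. arXiv:2002.09264, 2020.

## APPENDIX

## A. A SHARPER SAMPLE BOUND

The proof in [KLSC14] passes through the quantity $b=n^{-2}\sum_i1/p_i\le D/n$. At the cost of the overlap count of [Hoe48], which Section 3 avoids, one can keep $b$ and also lower the constant.

**PROPOSITION 3.** *For degrees $d_i\ge1$ and $\varepsilon,\delta\in(0,1]$, the conclusion of Theorem 1 holds whenever $r\ge1+24\mu/(\varepsilon^2\delta)$, where $\mu=\max(a,b)$.*

PROOF. Under $p$ we have $\mathbb E[\alpha^2]\le a\,\mathbb E[\alpha]=a$ and $\mathbb E[\beta^2]=b$. Consequently $\mathbb E[f^2]\le ab$, while $\mathbb E[g^2]=a^2$. Thus the conditional mean of $f$ or $g$, given $s$ of its arguments, has second moment at most $\mu^s$.

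Two terms that share exactly $s$ samples are conditionally independent given those samples. By Cauchy–Schwarz, their product has mean at most $\mu^s$. The product is always nonnegative, and its mean is exactly 1 when $s=0$.

An ordered pair of indices shares both indices with 2 ordered pairs and exactly one index with $4(r-2)$ of them. It is disjoint from the rest, which form a fraction $\kappa\le1$ of all pairs. With $\theta=\mu/(r-1)$ and $\tau=4\theta+2\theta^2$, it follows that

$$
\mathbb E[F^2]\le\kappa+\tau,\qquad \mathbb E[G^2]\le\kappa+\tau,\qquad \mathbb E[FG]\ge\kappa .
$$

Hence $\mathbb E[(F-G)^2]\le2\tau$ and $\mathbb E[(G-1)^2]\le\tau$. The middle expression in (1) therefore has second moment at most $(1+\sqrt2)^2\tau$. Since $\theta\le1/24$, this is at most $24\theta\le\varepsilon^2\delta$, and Markov's inequality completes the proof. $\square$
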